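# How Much Can Supplementary Data Help Imitation Learning without a Correct Discriminator?

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning (IL) with supplementary data combines a few expert trajectories with many sub-optimal ones. For $S$ states and horizon $H$, Li et al. (2023a) proved an imitation gap of $O(H^2S/m)$, where $m=N_{\mathrm E}+N_{\mathrm S}/\mu$ is the effective size of the two datasets. They assume that expert and non-expert samples are linearly separable in dimension $d$. They also assume a condition that forces the learned discriminator to be correct, and an oracle for its threshold. In this paper, we determine what is achievable from separability alone. We first show that their algorithm can then have a non-vanishing gap. We give a polynomial-time method with gap at most $H^2(S/m+d/N_{\mathrm E})$, which is minimax optimal up to a constant when $S\ge Hd$. A variant also keeps the earlier guarantee whenever its condition holds. A second method uses the logged transitions to reduce compounding errors. Together with a lower bound, it gives the minimax gap against the worst-case reward in every regime, up to one logarithmic factor. Finally, we prove the function approximation conjecture of Li et al. with a faster rate than conjectured.

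## 1. Introduction

Imitation learning trains a policy from demonstrations instead of rewards. Its simplest form, behavioral cloning (BC), has imitation gap $O(H^2S/n)$ given $n=N_{\mathrm E}$ expert trajectories. No offline learner does better with these data alone (Rajaraman et al., 2020).

Since demonstrations are expensive, it is natural to add $N_{\mathrm S}$ trajectories from a sub-optimal policy that covers the expert with coefficient $\mu$. The ISW-BC algorithm of Li et al. (2023a;b) selects among these samples with a logistic discriminator. Their main theorem replaces $n$ by $m=N_{\mathrm E}+N_{\mathrm S}/\mu$ in the BC bound.

That theorem needs two hypotheses beyond linear separability. One is an inequality involving the fitted discriminator, which guarantees that it orders all logged samples correctly. The other is access to a threshold between the good and bad samples. The statistical cost of learning which samples to trust is therefore absent from the bound. We remove both hypotheses and determine this cost.

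- We show that ISW-BC can have gap $\Omega(H)$ on separable instances, with unlimited data and any threshold (Proposition 1).
- We propose candidate-ranking BC (CR-BC), which needs no threshold and no knowledge of $\mu$ (Theorem 1). We then improve its dependence on the horizon by paired replay (Theorem 2).
- We prove matching lower bounds (Theorem 3). They identify when the rate $H^2S/m$ follows from separability alone.
- We extend the analysis to general policy classes and settle Conjecture 1 of Li et al. (2023a) (Theorem 4).

*Table 1. Gaps against the worst-case reward, shown for $d\le S$, $Hd\le n$ and $HS\le m$.*

| Method | Hypotheses beyond separability | Gap |
|---|---|---|
| BC | none | $O(H^2S/n)$ |
| ISW-BC (Li et al.) | discriminator condition, oracle threshold | $O(H^2S/m)$ |
| ISW-BC (Proposition 1) | any threshold | $\Omega(H)$ |
| Theorem 1 | none | $H^2S/m+H^2d/n$ |
| Theorems 2 and 3 | none | $\widetilde\Theta\Big(\frac{H^2S}{m}+\frac{H^2d}{\sqrt{nm}}+\frac{\min\{H^2d,\ H^{3/2}\sqrt{dS}\}}{n}\Big)$ |

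## 2. Related Work

The closest work is Li et al. (2023a;b), which builds on the discriminator-weighted methods of Kim et al. (2022) and Xu et al. (2022). Chang et al. (2021) analyze a model-based method. Yue et al. (2024) select samples by their successor states, with guarantees for deterministic dynamics. We know of no earlier minimax analysis under separability.

Rajaraman et al. (2021a) obtain $\widetilde O(H^2d/n)$ when the expert maximizes a linear score over all actions. Separability does not imply this, because it leaves actions outside the data's support unconstrained. With known transitions, Mimic-MD achieves $O(H^{3/2}S/n)$ (Rajaraman et al., 2020). Swamy et al. (2022) extend it to function approximation using a simulator and margin assumptions. Our second method shares their aim of reducing the variance of occupancy estimates, but it has no simulator.

Several of our tools are borrowed. CR-BC uses a multiclass margin program (Crammer & Singer, 2001) and the leave-one-out argument for support constraints (Vapnik & Chervonenkis, 1974; Calafiore & Campi, 2005). Simulation by consuming logged transitions is due to Fonteneau et al. (2010) and Mandel et al. (2016). Coupled paths are a standard control variate (Giles, 2008), and trajectory-level disagreement is central in Foster et al. (2024). Our hard instances extend the waiting-state MDP of Rajaraman et al. (2021b).

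## 3. Preliminary

**Markov Decision Process.** An episodic MDP has finite spaces $\mathcal S$ and $\mathcal A$, horizon $H$, an initial distribution, transitions $P_h$ and rewards $r_h(s,a)\in[0,1]$. Let $S=|\mathcal S|$. A policy $\pi$ has state-action distribution $d_h^\pi$ at step $h$ and value $V_r(\pi)=\sum_h\langle d_h^\pi,r_h\rangle$. We also write $d_h^\pi$ for the state marginal. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Imitation Learning.** The expert $\pi^{\mathrm E}$ is deterministic and need not be optimal. The learner knows neither the dynamics nor the rewards. The imitation gap for reward $r$ is $\mathbb E[V_r(\pi^{\mathrm E})-V_r(\pi)]$. Our upper bounds control the larger quantity $\mathbb E[G(\pi)]$, where
$$G(\pi)=\sup_r\big(V_r(\pi^{\mathrm E})-V_r(\pi)\big)=\sum_{h=1}^H\mathrm{TV}(d_h^{\mathrm E},d_h^\pi).$$
Coupling the two policies until their actions differ gives
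$$G(\pi)\le H\,\mathbb P(\pi\text{ deviates along an expert trajectory})\le H\sum_h\mathbb E_{s\sim d_h^{\mathrm E}}\big[1-\pi_h(\pi_h^{\mathrm E}(s)|s)\big].\tag{1}$$

## 4. IL with Separable Supplementary Data

We use the model of Li et al. (2023a).

**Assumption 1.** *The learner receives $N$ independent trajectories, labeled by source. Each comes from $\pi^{\mathrm E}$ with probability $\eta\in(0,1)$ and from an unknown policy $\pi^\beta$ otherwise. Moreover, $d_h^{\mathrm E}\le\mu\,d_h^{\pi^\beta}$ pointwise for every $h$.*

Let $\mathcal D^{\mathrm E}_h$, $\mathcal D^{\mathrm S}_h$ and $\mathcal D^{\mathrm U}_h$ be the step-$h$ pairs in the expert data, the supplementary data and their union. Put $n=N_{\mathrm E}=\eta N$, $N_{\mathrm S}=N-n$ and $m=n+N_{\mathrm S}/\mu$. We assume $n\ge1$. The mixture $d_h^{\mathrm U}=\eta d_h^{\mathrm E}+(1-\eta)d_h^{\pi^\beta}$ satisfies
$$N d_h^{\mathrm U}\ge m\,d_h^{\mathrm E}.\tag{2}$$
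Call $(s,a)$ an *expert pair* at step $h$ if $d_h^{\mathrm E}(s,a)>0$.

**Assumption 2.** *Features $\phi_h(s,a)\in\mathbb R^d$ are known. For each $h$ there is an unknown $\bar\theta_h$ such that $\langle\bar\theta_h,\phi_h(s,a)\rangle$ is positive at expert pairs and negative at all other pairs in the support of $d_h^{\mathrm U}$.*

**Remark 1.** Li et al. impose these signs on the logged pairs. If their version holds almost surely and $N>d$, then ours follows from Helly's theorem, because any $d+1$ pairs in the support are logged together with positive probability.

**Imitation Gap of ISW-BC.** ISW-BC computes a minimizer $\theta_h^\star$ of
$$\mathcal L_h(\theta)=\widehat{\mathbb E}_{\mathcal D_h^{\mathrm E}}\log(1+e^{-\langle\theta,\phi_h\rangle})+\widehat{\mathbb E}_{\mathcal D_h^{\mathrm U}}\log(1+e^{\langle\theta,\phi_h\rangle}).$$
It weights samples by $w_h=e^{\langle\theta_h^\star,\phi_h\rangle}$, drops those with weight below a threshold $\delta$, and runs weighted BC. At states with no remaining sample it acts uniformly.

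Let $\mathcal E$ be the event that the expert data are nonempty and, for every $h$, $\theta_h^\star$ exists and scores each logged expert pair strictly above each logged non-expert pair. The feature condition in Theorem 3 of Li et al. (2023a) is used only to ensure $\mathcal E$. Given thresholds between the two groups, their proof shows
$$\mathbb E\big[G(\pi^{\text{ISW-BC}})\,\mathbb I_{\mathcal E}\big]=O(H^2S/m).\tag{3}$$
Without that condition the algorithm can fail.

**Proposition 1.** *For every $H\ge2$, there is an instance satisfying Assumptions 1 and 2, with $d=1$, $\mu=4$ and $\eta=1/2$, on which every data-dependent choice of thresholds gives*
$$\liminf_{N\to\infty}\mathbb E\big[V_r(\pi^{\mathrm E})-V_r(\pi^{\text{ISW-BC}})\big]\ge(H-1)/8.$$

In this instance the behavior policy visits one expert pair more often than the expert does, which reverses the sign of the fitted discriminator. All proofs are in the Appendix.

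## 5. Learning from Separability Alone

Throughout, let
$$D=H\min\{d,S\},\qquad \varepsilon=\min\{1,D/n\},\qquad \Lambda=\log(3HS|\mathcal A|m).$$

### 5.1. Selecting Data by Candidate Ranking

A demonstration at state $s$ reveals that every other action logged at $s$ is wrong. CR-BC trains only on these noise-free comparisons.

**Algorithm 1 (CR-BC).** For each $h$:

1. Let $C_h(s)=\{a:(s,a)\in\mathcal D_h^{\mathrm S}\}$.
2. Let $\hat\theta_h$ minimize $\|\theta\|_2$ subject to $\langle\theta,\phi_h(s,a)-\phi_h(s,b)\rangle\ge1$ for all $(s,a)\in\mathcal D_h^{\mathrm E}$ and $b\in C_h(s)\setminus\{a\}$.
3. At states in $\mathcal D_h^{\mathrm E}$, copy the expert. Elsewhere, play an action in $C_h(s)$ of highest $\hat\theta_h$-score, or any action if $C_h(s)$ is empty.
4. *(Optional.)* Given any data-dependent proposal $\tilde\theta_h$, let $t_h$ be its lowest score on $\mathcal D_h^{\mathrm E}$, with $\min\emptyset=\infty$. Accept the proposal if no state has two actions in $\mathcal D_h^{\mathrm U}$ scoring at least $t_h$. If it is accepted, play instead the logged action of highest $\tilde\theta_h$-score at each logged state.

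**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) Steps 1–3 return a policy with*
$$\mathbb E[G(\hat\pi)]\le H^2\Big(\frac{S}{N_{\mathrm E}+N_{\mathrm S}/\mu}+\frac{\min\{d,S\}}{N_{\mathrm E}}\Big).$$

*(b) Step 4 multiplies the second term by at most $O(\log(S+1))$. With $\tilde\theta_h=\theta_h^\star$, the output also satisfies $\mathbb E[G(\hat\pi)\mathbb I_{\mathcal E}]\le H^2S/m$.*

Part (a) does not depend on the margin or the number of actions. Part (b) recovers (3) without an oracle threshold, and it remains consistent when $\mathcal E$ fails.

### 5.2. Reducing Compounding Errors by Paired Replay

The term $H^2d/n$ charges the full horizon for every wrong action. Logged transitions can help us find a policy whose errors largely cancel in the occupancy. Estimating occupancies directly is too noisy, so we estimate their *differences* from a base policy, using pairs of paths that usually coincide.

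A *partial policy* maps $(h,s)$ to an action or to $\bot$, which ends the path. Let $\chi_h(\mathrm{tr})\in\mathbb R^{\mathcal S\times\mathcal A}$ be the indicator vector of a path's pair at step $h$, or zero if the path ends with $\bot$ by then. Set $d_h^\pi=\mathbb E_\pi[\chi_h]$.

A *record* of a triple $x=(h,s,a)$ in a dataset $F$ is a trajectory of $F$ that visits $x$. We use two operations.

- To **replay** $\pi$ on $F$ from points $(h_i,s_i)$, start one particle at each point and process the steps in increasing order. A particle at $(h,s)$ with $\pi_h(s)=a\ne\bot$ takes the first record of $(h,s,a)$ not yet taken at this step, and moves to that record's next state if $h<H$. If no record remains, the particle is *lost*. Each replay starts with all records available.
- To **branch** $\pi$ from a list of paths, replay it from the first point on each path where it disagrees with that path. This pairs each path with a $\pi$-path having the same prefix. A path with no disagreement is paired with itself.

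**Algorithm 2 (Paired replay).** Form disjoint folds $F_1,\dots,F_8$ of $\lfloor N/8\rfloor$ trajectories. Let $k=\lfloor m/2^{13}\rfloor$ and $\ell=\lfloor n/2^{13}\rfloor$. If a step is impossible, return any policy.

1. Call a triple a *candidate* if it has at least $17\Lambda$ records in $F_1$. For $\theta=(\theta_h)_h$, let $\pi_h^\theta(s)$ be the unique candidate action at $(h,s)$ with positive $\theta_h$-score, or $\bot$ if there is not exactly one. Let $\Pi_0$ be the set of all $\pi^\theta$.
2. Take $65k$ initial states from $F_2$. Take the first $\ell$ expert trajectories from each of $F_3$ and $F_4$.
3. Let $\Pi_1$ contain each $\pi\in\Pi_0$ that disagrees with at most $2D\Lambda$ of the trajectories taken from $F_3$, and loses no particle when replayed on $F_5$ from the first $64k$ initial states. Fix $\pi^0\in\Pi_1$.
4. Branch $\pi^0$ on $F_6$ from the trajectories taken from $F_4$. Summing over pairs with no loss, set $\widehat\Gamma_h^{\mathrm E}=\frac1\ell\sum(\chi_h(\mathrm{tr}^{\mathrm E})-\chi_h(\mathrm{tr}^0))$.
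5. Replay $\pi^0$ on $F_7$ from the last $k$ initial states. Branch each $\pi\in\Pi_1$ on $F_8$ from the paths that were not lost. Discard $\pi$ if it loses a particle. Otherwise set $\widehat\Gamma_h^\pi=\frac1k\sum(\chi_h(\mathrm{tr}^\pi)-\chi_h(\mathrm{tr}^0))$.
6. Return a remaining $\pi$ that minimizes $\sum_h\|\widehat\Gamma_h^\pi-\widehat\Gamma_h^{\mathrm E}\|_1$, with $\bot$ replaced by any action.

**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 2 if $\max\{HS/m,S/n\}\le\varepsilon$, and Steps 1–3 of Algorithm 1 otherwise. Then $\mathbb E[G(\hat\pi)]\lesssim\Lambda\,\mathcal R$, where*
$$\mathcal R=H\min\left\{1,\ \frac{HS}{m}+\min\Big\{\varepsilon,\ \sqrt{\varepsilon\Big(\frac Sn+\frac Dm\Big)}\Big\}\right\}.$$

The main difficulty is that only the expert is covered. After a mistake, the base policy may enter regions with few records. We show that the test in Step 3 certifies that it rarely meets such a bottleneck, so it can also be replayed on fresh data.

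## 6. Lower Bounds

**Theorem 3.** *Let $S\ge8$, $H\ge3$ and $|\mathcal A|,d,\mu\ge2$. Fix $N$, $\eta$ and any learner.*

*(a) Some instance satisfying Assumptions 1 and 2 has $\mathbb E[G(\hat\pi)]\gtrsim\mathcal R$.*

*(b) Some such instance, with a fixed reward $r$ for which the expert is optimal, has*
$$\mathbb E[V_r(\pi^{\mathrm E})-V_r(\hat\pi)]\gtrsim H\min\left\{1,\ \frac{HS}{m}+\min\Big\{\varepsilon,\ \frac Sn+\sqrt{\frac{\varepsilon D}{m}}\Big\}\right\}.$$

Thus $\mathcal R$ is the minimax rate for $G$, up to the factor $\Lambda$. When $S\ge Hd$ we have $\varepsilon\le S/n$, and Theorems 1(a) and 3(b) match without a logarithm.

**Corollary 1.** *In the setting of Theorem 3, suppose $S\ge Hd$. Both for a fixed reward and for the worst-case reward, the minimax imitation gap is*
$$\Theta\Big(\min\Big\{H,\ \frac{H^2S}{N_{\mathrm E}+N_{\mathrm S}/\mu}+\frac{H^2d}{N_{\mathrm E}}\Big\}\Big).$$

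**Remark 2.** In the range of Table 1, $\mathcal R$ has the same order as the rate in (3) exactly when
$$\frac nm\gtrsim\Big(\frac dS\Big)^2+\min\Big\{\frac dS,\sqrt{\frac d{HS}}\Big\}.$$
Above this level, both extra hypotheses of Li et al. can be dropped at the cost of at most a logarithm. Far below it, no learner attains their rate for $G$ from separability alone.

## 7. Conclusion

We determined the value of supplementary data when expert samples are linearly separable but the separator must be learned. Candidate ranking is efficient, and it is optimal for large state spaces. Paired replay covers the remaining regimes.

The results have two limitations. Algorithm 2 uses $n$ and $m$ and enumerates a policy class, so it is not computationally efficient. Also, when $S<Hd$, our optimality claim concerns the worst-case reward. For a fixed reward, our bounds then differ in one term, $\sqrt{\varepsilon S/n}$ against $S/n$.

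## References

Calafiore, G. and Campi, M. C. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, 2005.

Chang, J., Uehara, M., Sreenivas, D., Kidambi, R., and Sun, W. Mitigating covariate shift in imitation learning via offline data with partial coverage. *NeurIPS*, 2021.

Crammer, K. and Singer, Y. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2001.

Fonteneau, R., Murphy, S., Wehenkel, L., and Ernst, D. Model-free Monte Carlo-like policy evaluation. *AISTATS*, 2010.

Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

Kim, G.-H., et al. DemoDICE: Offline imitation learning with supplementary imperfect demonstrations. *ICLR*, 2022.

Li, Z., Xu, T., Qin, Z., Yu, Y., and Luo, Z.-Q. How to improve imitation learning performance with sub-optimal supplementary data? *DMLR Workshop at ICML*, 2023a.

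Li, Z., Xu, T., Qin, Z., Yu, Y., and Luo, Z.-Q. Imitation learning from imperfection: Theoretical justifications and algorithms. *NeurIPS*, 2023b.

Mandel, T., Liu, Y.-E., Brunskill, E., and Popović, Z. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

Rajaraman, N., Yang, L. F., Jiao, J., and Ramchandran, K. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

Rajaraman, N., Han, Y., Yang, L., Liu, J., Jiao, J., and Ramchandran, K. On the value of interaction and function approximation in imitation learning. *NeurIPS*, 2021a.

Rajaraman, N., Han, Y., Yang, L. F., Ramchandran, K., and Jiao, J. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021b.

Swamy, G., et al. Minimax optimal online imitation learning via replay estimation. *NeurIPS*, 2022.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

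Vapnik, V. and Chervonenkis, A. *Theory of Pattern Recognition*. Nauka, 1974.

Xu, H., Zhan, X., Yin, H., and Qin, H. Discriminator-weighted offline imitation learning from suboptimal demonstrations. *ICML*, 2022.

Yue, S., et al. How to leverage diverse demonstrations in offline imitation learning. *ICML*, 2024.

## A. Proof of Results in Section 4

We prove Proposition 1. There are two actions, $+$ and $-$, and the initial state is $o$. Action $+$ leads from $o$ to $s^1$ with probability $3/4$ and to $s^2$ otherwise. Action $-$ leads to $s^2$. At step 2, the pair $(s^1,+)$ leads to an absorbing state $y$, and all other pairs lead to an absorbing state $z$. The reward is one at $(s^1,+)$ and at $y$, and zero elsewhere.

The expert always plays $+$. The behavior policy is uniform at $o$ and $s^1$, and plays $+$ elsewhere. At step 2, the pairs $(s^1,+),(s^1,-),(s^2,+)$ have probabilities $(\frac34,0,\frac14)$ under the expert and $(\frac3{16},\frac3{16},\frac58)$ under the behavior policy. Set $\phi_h(s,\pm)=\pm1$, except that $\phi_2(s^2,+)=4$. Both assumptions hold with $\mu=4$ and $\bar\theta_h=1$.

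The mean features at step 2 are $7/4$ for the expert and $5/2$ for the behavior policy. Hence, almost surely,
$$\mathcal L_2'(0)=\tfrac12\big(\widehat{\mathbb E}_{\mathcal D_2^{\mathrm U}}\phi_2-\widehat{\mathbb E}_{\mathcal D_2^{\mathrm E}}\phi_2\big)\to\tfrac3{16}.$$
The loss is convex, and coercive once there is an expert sample. So eventually $\theta_2^\star<0$ and $w_2(s^1,-)>w_2(s^1,+)$.

If both actions at $s^1$ pass the threshold, the learned probability of $-$ is at least its empirical frequency there, which tends to $1/6$. If only one passes, it is $-$. If neither passes, the probability is $1/2$. Finally, every policy $\pi$ has gap at least $\frac34(H-1)\pi_2(-|s^1)$. Fatou's lemma gives the claim. ∎

## B. Proof of Results in Section 5

We use Sauer's lemma: a class of VC dimension $v$ induces at most $(M+1)^v$ subsets of $M$ points. Open halfspaces in $\mathbb R^d$ have $v=d$ if homogeneous and $v=d+1$ otherwise. Lemmas 3 and 4 are in Appendix E.

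### B.1. Proof of Theorem 1

Fix $h$. By (2), the expected expert mass of states whose expert pair is not logged is at most
$$\sum_s d_h^{\mathrm E}(s)e^{-m d_h^{\mathrm E}(s)}\le S/m.\tag{4}$$

**Part (a).** Condition on the source labels and the supplementary data. Let $s_1,\dots,s_j$ be the expert states at step $h$, and draw $s_{j+1}\sim d_h^{\mathrm E}$ independently. Define
$$Q(s)=\{\theta:\langle\theta,\phi_h(s,\pi_h^{\mathrm E}(s))-\phi_h(s,b)\rangle\ge1\ \text{ for all } b\in C_h(s)\setminus\{\pi_h^{\mathrm E}(s)\}\}.$$
By Assumption 2, a large multiple of $\bar\theta_h$ lies in every $Q(s_i)$.

Let $\theta'$ be the minimum-norm point of $\bigcap_{i\le j+1}Q(s_i)$. By the KKT conditions, $\theta'$ is a nonnegative combination of active constraint normals. By Carathéodory's theorem for cones, at most $d$ normals suffice. Deleting an index that contributes none of them preserves the KKT conditions, and hence the minimizer.

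So for at most $d$ indices $i$ does the solution without $s_i$ fall outside $Q(s_i)$. Exchangeability gives $\mathbb P(\hat\theta_h\notin Q(s_{j+1}))\le d/(j+1)$. Since $j\sim\mathrm{Bin}(N,\eta)$,
$$\mathbb E\frac1{j+1}=\frac{1-(1-\eta)^{N+1}}{(N+1)\eta}\le\frac1n.$$

If the expert pair at $s$ is logged and $\hat\theta_h\in Q(s)$, then Step 3 plays the expert action. The expected error at step $h$ is therefore at most $S/m+d/n$. It is also at most $S/n$, by the calculation in (4) for the expert data alone. Now apply (1).

**Part (b).** Suppose the proposal is accepted. A logged expert pair scoring at least $t_h$ is the unique top-scoring logged pair at its state. Errors not counted in (4) thus lie in
$$T=\{s:\langle\tilde\theta_h,\phi_h(s,\pi_h^{\mathrm E}(s))\rangle<t_h\}.$$
This set contains no state of $\mathcal D_h^{\mathrm E}$. It belongs to a fixed family of at most $\min\{(S+1)^{d+1},2^S\}$ sets. Lemma 4 bounds its expected mass by $(1+2\min\{d,S\}\log(S+1))/n$. Adding this to the bound in (a) proves the first claim.

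On $\mathcal E$, only expert pairs score at least $t_h$ under $\theta_h^\star$ among the logged pairs, so that proposal is accepted. Every logged expert pair is then ranked first at its state. Equations (1) and (4) give the second claim. ∎

### B.2. Properties of Replay

For the analysis, *complete* a replay by continuing each lost particle under $\pi$ with fresh transitions from the true MDP.

**Lemma 1.** *Condition on information independent of $F$ that determines $\pi$ and the starting points. Then the completed paths are independent $\pi$-paths from those points. This holds for any order of serving the particles that depends only on that information and their pasts.*

*Proof.* Reveal the trajectories of $F$ up to their step-$h$ pairs, and the fresh transitions used before step $h$. This determines the assignment of records at step $h$. Distinct particles receive distinct trajectories, whose next states are conditionally independent with the appropriate laws $P_h(\cdot|s,a)$. The same holds for fresh transitions. Induct on $h$. ∎

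Let $\lambda(x)$ be the expected number of records of $x$ in a fold. For a partial policy $\pi$ and an integer $\kappa$, define its *bottleneck set* $B=B_\kappa(\pi)$ by induction on $h$. For $x=(h,s,\pi_h(s))$ with $\pi_h(s)\ne\bot$, let $q(x)$ be the probability that a $\pi$-path visits $x$ without an earlier visit to $B$. Put $x$ in $B$ if $8\kappa q(x)>\lambda(x)$.

Let $u_\kappa(\pi)=\sum_{x\in B}q(x)$ be the probability of visiting $B$. Then
$$|B|\le HS,\qquad\sum_{x\in B}\lambda(x)\le8\kappa\,u_\kappa(\pi).\tag{5}$$

**Lemma 2.** *Suppose $\pi$ uses only triples with $\lambda(x)\ge8\Lambda$. Take $j\le\kappa$ independent $\pi$-paths, each cut when it first reaches a fixed subset of $[H]\times\mathcal S$. Replay $\pi$ on a fold from any subcollection of the cut points, where the paths and the subcollection are independent of the fold. With probability at least $1-1/m$, at most $2ju_\kappa(\pi)+\Lambda$ particles are lost, and none is lost if $B_\kappa(\pi)$ is empty.*

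*Proof.* The records taken at a triple depend only on the number of requests for it. By induction on $h$, the multiset of occupied states and the number of losses do not depend on the serving order. We may therefore give priority to particles that have not yet visited $B$, counting their prefixes.

Complete the replay, and continue the unused cut points with fresh transitions. By Lemma 1 and the Markov property, this gives $j$ independent full $\pi$-paths.

Consider a triple $x\notin B$ used by $\pi$. The number of these paths that visit $x$ with no earlier visit to $B$ is binomial with mean $jq(x)\le\lambda(x)/8$. By Lemma 3 with $t=\Lambda$, this number is at most $\lambda(x)/4+\Lambda$, while the fold has at least $\lambda(x)/2-\Lambda\ge\lambda(x)/4+\Lambda$ records. So all priority requests outside $B$ are served.

Consequently, the full path of every lost particle visits $B$. The number of such paths is $\mathrm{Bin}(j,u_\kappa(\pi))$, and we apply Lemma 3 once more. The total failure probability is at most $(2HS+1)e^{-\Lambda}\le1/m$. ∎

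### B.3. Proof of Theorem 2

If $HS/m>\varepsilon$ or $S/n>\varepsilon$, Theorem 1(a) gives $\mathbb E[G]\le H\min\{1,HS/m+\varepsilon\}\le2\mathcal R$. We may thus assume $HS/m\le\varepsilon$ and $S/n\le\varepsilon$. Since $G\le H$, it suffices to prove that, with probability $1-O(1/m)$,
$$G(\hat\pi)\lesssim H\alpha,\qquad\text{where }\ \alpha=\Lambda\Big(\frac{HS}m+\sqrt{\varepsilon\Big(\frac Sn+\frac Dm\Big)}\Big).$$
Each of the finitely many events used below has probability $1-O(1/m)$.

Because $\alpha\ge\Lambda/n$, we may also assume $n\ge2^{14}\Lambda$. Then $k\asymp m$ and $\ell\asymp n$. Each fold has at least $N/16\ge65k$ trajectories. By Lemma 3, $F_3$ and $F_4$ each contain at least $n/32-\Lambda\ge\ell$ expert trajectories. For the analysis, pad them with fresh expert trajectories if they do not. By (2),
$$\lambda(h,s,a)\ge m\,d_h^{\mathrm E}(s,a)/16.\tag{6}$$

**Step 1: the class $\Pi_0$.** Apply Lemma 3 with $t=\Lambda$ to all counts in $F_1$. Every candidate has $\lambda\ge8\Lambda$, and every other triple has $\lambda<36\Lambda$. Condition on such an $F_1$.

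At each step, the policies of $\Pi_0$ induce at most $\min\{(S|\mathcal A|+1)^d,(|\mathcal A|+1)^S\}$ maps. Hence $\log|\Pi_0|\le D\Lambda$.

By Assumption 2, $\bar\pi=\pi^{\bar\theta}$ follows the expert until the expert's triple is not a candidate, and then stops. Let $\mathrm{dis}(\pi,\pi')$ be the probability that two policies produce different paths when they share the initial state and one independent successor for each triple. This is the probability that one disagrees with a path of the other, and it satisfies the triangle inequality. By (6),
$$\mathrm{dis}(\bar\pi,\pi^{\mathrm E})\le576\,HS\Lambda/m.\tag{7}$$
Also, $B_\kappa(\bar\pi)$ is empty for $\kappa\le64k$, because $8\kappa q(x)\le512k\,d_h^{\mathrm E}(s,a)\le\lambda(x)$.

**Step 2: screening.** By Lemma 2, $\bar\pi$ loses no particle on $F_5$. By Lemma 3, (7) and $HS/m\le D/n$, its number of disagreements on $F_3$ is at most $1152\,\ell D\Lambda/n+\Lambda\le2D\Lambda$. Thus $\bar\pi\in\Pi_1$.

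Now use Lemmas 1 and 3 with $t=2D\Lambda$ and a union bound over $\Pi_0$. For every $\pi\in\Pi_0$:

- its number of disagreements on $F_3$ is at least $\ell\,\mathrm{dis}(\pi,\pi^{\mathrm E})/2-2D\Lambda$;
- at least $32k\,u_k(\pi)-2D\Lambda$ of its $64k$ completed paths on $F_5$ visit $B_k(\pi)$.

If $\pi$ loses no particle, each such visit takes its own record of a triple in $B_k(\pi)$. By Lemma 3, every triple has at most $2\lambda(x)+\Lambda$ records in $F_5$. With (5), this gives
$$32k\,u_k(\pi)-2D\Lambda\le16k\,u_k(\pi)+HS\Lambda.$$
Since $\mathrm{dis}\le1$ and $D\le HS$, every $\pi\in\Pi_1$ satisfies
$$\mathrm{dis}(\pi,\pi^{\mathrm E})\lesssim\Lambda\varepsilon,\qquad u_k(\pi)\lesssim HS\Lambda/m.\tag{8}$$

**Step 3: estimation.** Condition further on $F_3$, $F_5$ and the first $64k$ initial states. This fixes $\Pi_1$ and $\pi^0$, and leaves the remaining data independent.

A path cut at the first disagreement of two policies has the same law under either policy. We can therefore apply Lemma 2 with $\kappa=k$ three times:

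- On $F_6$, the fraction of pairs with a loss is $O(HS\Lambda/m+\Lambda/n)$.
- On $F_7$, the fraction of lost paths is $O(HS\Lambda/m)$.
- On $F_8$, $\bar\pi$ loses no particle, so it is not discarded.

In the last application, the cut paths come from the completed replay on $F_7$. The subcollection consists of those that were not lost, and it is independent of $F_8$.

Fix $\pi\in\Pi_1$. Complete the $\pi^0$-paths and then the $\pi$-branches, generating any omitted branch with fresh transitions. By Lemma 1, the $k$ completed pairs are i.i.d. Each difference $X=\chi_h(\mathrm{tr}^\pi)-\chi_h(\mathrm{tr}^0)$ has mean $d_h^\pi-d_h^{\pi^0}$ and satisfies $\|X\|_1\le2$. It is supported on a fixed set of at most $2S$ coordinates. By (8), it is nonzero with probability at most $\mathrm{dis}(\pi,\pi^0)\lesssim\Lambda\varepsilon$.

For a sign vector $v$ on these coordinates, Bernstein's inequality bounds the deviation of the average of $\langle v,X\rangle$ by $O(\sqrt{\Lambda\varepsilon t/k}+t/k)$, with probability $1-e^{-t}$. A union bound over $v$, $h$ and $\pi$ needs $t=O(S+D\Lambda)$. The same argument applies to the $\ell$ completed expert pairs. There is no union over policies in that case, so $t=O(S+\Lambda)$ suffices.

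Omitting a fraction $f$ of the pairs changes an average by at most $2f$ in $\ell_1$. Hence, for every $h$ and every remaining $\pi$, both $\|\widehat\Gamma_h^\pi-(d_h^\pi-d_h^{\pi^0})\|_1$ and $\|\widehat\Gamma_h^{\mathrm E}-(d_h^{\mathrm E}-d_h^{\pi^0})\|_1$ are at most a constant times
$$\sqrt{\frac{\Lambda\varepsilon(S+D\Lambda)}m}+\sqrt{\frac{\Lambda\varepsilon(S+\Lambda)}n}+\frac{S+\Lambda}n+\frac{HS\Lambda}m\lesssim\alpha.$$
The last inequality uses $n\le m$ and $S/n\le\sqrt{\varepsilon S/n}$.

**Step 4: selection.** Let $\pi$ be the selected partial policy. The term $d_h^{\pi^0}$ cancels in the selection criterion. Comparing $\pi$ with $\bar\pi$ and using (7) gives
$$\sum_h\|d_h^\pi-d_h^{\mathrm E}\|_1\le\sum_h\|d_h^{\bar\pi}-d_h^{\mathrm E}\|_1+O(H\alpha)\lesssim H\alpha.$$
Replacing $\bot$ by an action only increases occupancies. Since rewards are nonnegative, $G(\hat\pi)\lesssim H\alpha$. ∎

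## C. Proof of Results in Section 6

### C.1. The Hard Instances

Let $S_0=\lfloor S/4\rfloor$. The states are an initial waiting state $o$, a dead state $z$, gates $g_1,\dots,g_c$ and sinks $y_1^\pm,\dots,y_J^\pm$, with $c,J\le S_0$. Any other states are unreachable. The dead state and the sinks are absorbing. Two actions are named $\pm1$. At $o$ and at gates, all other actions lead to $z$, as does action $-1$ at $o$.

Choose $K$ *slots*, which are pairs $(h,g)$ of a step $2\le h\le\lfloor H/2\rfloor+1$ and a gate. Choose $p\le1/(4K)$. At step $h$, action $+1$ at $o$ leads to each slot of step $h+1$ with probability
$$\frac{p}{1-p\cdot\#\{\text{slots at steps}\le h\}},$$
and otherwise stays at $o$. A policy that always plays $+1$ at $o$ reaches each slot with probability $p$, and no policy reaches it more often.

Slot $i$ has a group $j(i)\in[J]$, a hidden sign $\xi_i$ and a parameter $\zeta_i$. There, action $a=\pm1$ leads to $y_{j(i)}^+$ with probability $(1+a\zeta_i)/2$, and to $y_{j(i)}^-$ otherwise. Call the steps $h\ge\lfloor H/2\rfloor+2$ *late*. There are at least $H/4$ of them. The reward is one at the designated sinks in late steps, and zero otherwise.

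The expert plays $\xi_i$ at slot $i$ and $+1$ elsewhere. At step 1, the behavior policy plays $+1$ with probability $2/\mu$ and $-1$ otherwise. Afterwards it plays $+1$, except at gates. There it copies the expert in Family I and is uniform on $\pm1$ in Families II–IV. Every expert trajectory has at least $1/\mu$ times its probability under the behavior policy, so Assumption 1 holds.

In Family I, let $c=S_0$. In the other families, let
$$c=\min\{d-1,S_0\},\qquad K_0=c\lfloor H/2\rfloor\asymp D,\qquad K_1=\min\{K_0,\lfloor n\rfloor\}\asymp n\varepsilon.$$
Groups have equal size, and the remaining parameters are as follows.

| Family | $J$ | $K$ | $1/p$ | $\zeta_i$ | Rewarded sinks |
|---|---|---|---|---|---|
| I | $1$ | $S_0\lfloor H/2\rfloor$ | $4\max\{m,K\}$ | $\xi_i$ | $y_1^+$ |
| II | $1$ | $K_0$ | $4\max\{n,K\}$ | $\gamma\xi_i$ | $y_1^+$ |
| III | $\min\{S_0,K_1\}$ | $J$ | $4n$ | $1/2$ | $y_{j(i)}^{\xi_i}$ for all $i$ |
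| IV | $\min\{S_0,K_1\}$ | $J\lfloor K_1/J\rfloor$ | $4n$ | $1/2$ | not needed |

Here $\gamma^2=\min\{1/4,1/(8mp)\}$.

The feature is $-e_1$ at $(o,-1)$ and at $z$. In Families II–IV, let $\phi_h(g_b,\pm1)=\pm e_{b+1}$. All other features are $e_1$. The features do not depend on $\xi$.

In Family I, Assumption 2 holds with $\bar\theta_h=e_1$. In the other families it holds with $\bar\theta_h=e_1+\sum\xi_ie_{b+1}$, summed over slots $i=(h,g_b)$. Indeed, $|\zeta_i|\le1/2$ ensures that the two policies reach the same sinks at every step.

We draw $\xi$ uniformly and bound the average gap in each family.

### C.2. Proof of Theorem 3(b)

In Families I–III the expert is optimal. At each slot, its action raises the probability of a rewarded sink by at least $\gamma'$ over any other action, where $\gamma'=1,\gamma,1/2$ respectively. Thus
$$V_r(\pi^{\mathrm E})-V_r(\hat\pi)\ge\frac H4\,p\gamma'\sum_{i=1}^K\big(1-\hat\pi(\xi_i|i)\big).\tag{9}$$

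We use Assouad's method (Tsybakov, 2009). Let $A(P,Q)=\sum\sqrt{PQ}$ be the Hellinger affinity. Flipping $\xi_i$ affects only trajectories through slot $i$. For one labeled trajectory,
$$1-A\le\eta p+(1-\eta)\frac{2p}\mu\,\omega,$$
where $\omega=1,\gamma^2,0$ in Families I, II, III. For Family II we used $1-\sqrt{1-\gamma^2}\le\gamma^2$.

In each family $N(1-A)\le1/2$, so the two laws of the whole dataset have affinity $A^N\ge1/2$. Le Cam's inequality $\sum\min\{P,Q\}\ge A(P,Q)^2/2$ then gives $\mathbb E[1-\hat\pi(\xi_i|i)]\ge1/16$.

By (9), the average gap is $\gtrsim HKp\gamma'$. In the three families this is, up to constants,
$$H\min\Big\{1,\frac{HS}m\Big\},\qquad H\min\Big\{\varepsilon,\sqrt{\frac{\varepsilon D}m}\Big\},\qquad H\min\Big\{\varepsilon,\frac Sn\Big\}.\tag{10}$$
Taking the largest proves (b). ∎

### C.3. Proof of Theorem 3(a)

In Family IV, neither the transitions nor the behavior policy depend on $\xi$. Condition on the data and the learner's randomness. This fixes $d_h^{\hat\pi}$, while the signs of slots unvisited by the expert data remain independent and uniform.

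Let $M_j$ be the number of such slots in group $j$. At a late step,
$$d_h^{\mathrm E}(y_j^+)=p\sum_{i:j(i)=j}\Big(\frac12+\frac{\xi_i}4\Big).$$
Let $Z$ be a sum of $M\ge1$ independent uniform signs. For any constant $t$, symmetry and Hölder's inequality give
$$\mathbb E|Z-t|\ge\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{M/3}.$$
Hence $\mathbb E|d_h^{\mathrm E}(y_j^+)-d_h^{\hat\pi}(y_j^+)|\gtrsim p\,\mathbb E\sqrt{M_j}$.

Each slot is unvisited with probability $(1-\eta p)^N\ge3/4$. Since $M_j\le K/J$, we get $\mathbb E\sqrt{M_j}\ge\mathbb E[M_j]/\sqrt{K/J}\ge\frac34\sqrt{K/J}$. Summing over groups and late steps,
$$\mathbb E[G(\hat\pi)]\gtrsim Hp\sqrt{JK}\asymp H\min\{\varepsilon,\sqrt{\varepsilon S/n}\}.$$
This quantity and the first two in (10) sum to at least $\mathcal R$. Taking the largest proves (a). ∎

## D. Function Approximation of Policies

Let $\Pi$ be a known finite class of possibly stochastic policies that contains $\pi^{\mathrm E}$. Conjecture 1 of Li et al. (2023a) proposes the bound $O(H^2\sqrt{\log(|\Pi|HN)/m})$ for ISW-BC over $\Pi$, under their feature condition and an unproved likelihood inequality. Part (a) below implies this bound without that inequality.

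**Theorem 4.** *Under Assumptions 1 and 2, the following hold.*

*(a) ISW-BC over $\Pi$, with the thresholds used in (3), satisfies $\mathbb E[G\,\mathbb I_{\mathcal E}]\le H^2(1+\log|\Pi|)/m$.*

*(b) With no further hypothesis, some learner satisfies*
$$\mathbb E[G]\lesssim H^2\Big(\frac{1+\log|\Pi|}m+\frac{d\log(N+1)}n\Big).$$

*Proof.* Let $T_h(\pi)=\{s:\pi_h(\pi_h^{\mathrm E}(s)|s)<1\}$. Let $\mathrm{err}(\pi)$ be the probability that an expert trajectory has $s_h\in T_h(\pi)$ for some $h$. By (1), $G(\pi)\le H\,\mathrm{err}(\pi)\le H\sum_hd_h^{\mathrm E}(T_h(\pi))$.

(a) On $\mathcal E$, exactly the logged expert pairs are retained, with positive weights. The expert attains weighted log-likelihood zero, so every maximizer gives probability one to each retained action. Apply Lemma 4 to $\{T_h(\pi):\pi\in\Pi\}$ for each $h$.

(b) Split the data into two parts of size at least $N/3$. Sequences $(\theta_h)_h$ induce at most $(N+1)^{Hd}$ choices of positively scored pairs in the first part. For each choice, list one policy of $\Pi$ that gives probability one to all those pairs, if one exists. The choice induced by $\bar\theta$ lists a policy $\pi'$, and Lemma 4 gives $\mathbb E[\mathrm{err}(\pi')]\le3H(1+\log|\Pi|)/m$.

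Return the listed policy with the fewest erring expert trajectories in the second part. Each count is binomial with mean $n'\mathrm{err}(\pi)$, where $n'\ge n/3$. Apply Lemma 3 with $t=Hd\log(N+1)+z$ and a union bound. With probability at least $1-2e^{-z}$,
$$\mathrm{err}(\hat\pi)\le4\,\mathrm{err}(\pi')+4t/n'.$$
Integrating over $z$ proves the claim. ∎

## E. Technical Lemmas

**Lemma 3.** *Let $X$ be binomial with mean $\nu$, and let $t>0$. Each of $X\le2\nu+t$ and $X\ge\nu/2-t$ holds with probability at least $1-e^{-t}$.*

*Proof.* We have $\mathbb Ee^X\le e^{(e-1)\nu}\le e^{2\nu}$ and $\mathbb Ee^{-X}\le e^{-(1-1/e)\nu}\le e^{-\nu/2}$. Apply Markov's inequality. ∎

**Lemma 4.** *Fix $h$ and a family of $M$ subsets of $\mathcal S$. Let $Z$ be the largest $d_h^{\mathrm E}$-mass of a member none of whose expert pairs appears in $\mathcal D_h^{\mathrm U}$, with $Z=0$ if there is no such member. Then $\mathbb E[Z]\le(1+\log M)/m$. The same holds with $\mathcal D_h^{\mathrm E}$ and $n$ in place of $\mathcal D_h^{\mathrm U}$ and $m$.*

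*Proof.* By (2), a fixed set of mass greater than $z$ is missed with probability at most $e^{-mz}$. Thus $\mathbb P(Z>z)\le\min\{1,Me^{-mz}\}$, and integration gives the bound. For the expert data, the probability of a miss is at most $(1-\eta z)^N\le e^{-nz}$. ∎
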